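# Completions of Unions of Regular Pattern Languages and the Cost of Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class $\mathcal{RP}^k$ of sets of at most $k$ regular patterns has compactness only over a sufficiently large alphabet $\Sigma$. We ask whether compactness can be recovered over a small alphabet by adding redundant patterns. A *completion* of a set $Q$ is a set $C$ of regular patterns such that a regular pattern $p$ satisfies $L(p)\subseteq L(Q)$ exactly when it is an instance of a member of $C$. We prove that every finite set $Q$ of regular patterns has a finite least completion. If $Q$ consists of $k$ patterns of length at most $n$, its members have length at most $(7k+1)(n+2)^k$.

We then show that any single failure of compactness can be amplified to meet this bound up to a constant factor. Fix $k\ge2$ and a finite $\Sigma$ with $\sharp\Sigma\ge2$. If $\mathcal{RP}^k$ has compactness, the least completion is a subset of $Q$. Otherwise, and in particular if $\sharp\Sigma\le2k-2$, it has in the worst case $2^{\Theta(n^k)}$ members, the longest of length $\Theta(n^k)$.

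## 1 Introduction

Patterns are finite strings built from variables and from the constants of an alphabet $\Sigma$. Replacing the variables of a pattern $p$ by nonempty constant strings in all possible ways gives its language $L(p)$. When no variable is repeated, the pattern is called regular, and we write $\star$ for each of its variables. For instance, $L(a{\star}b{\star})=a\Sigma^+b\Sigma^+$. A set $Q$ of patterns describes the union $L(Q)$ of their languages.

Angluin[1] introduced pattern languages for inference from positive data. Shinohara[12] inferred the regular ones in polynomial time, and Wright[16] proved that bounded unions remain inferable. The efficient algorithm of Arimura et al.[2] for unions relies on *compactness*, which allows the containment $L(p)\subseteq L(Q)$ to be tested by asking whether $p$ is an instance of a single member of $Q$. For sets of at most $k$ regular patterns, Arimura and Shinohara[3] established compactness when $\sharp\Sigma\ge2k+1$. Sato, Mukouchi and Zheng[11] found the exact condition, which is $\sharp\Sigma\ge2k-1$ for $k\ge3$. Uemura and Sato[15] treated erasing patterns.

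These results obtain compactness from a large alphabet. We keep the alphabet and enlarge the description instead. In a counter-example of [11] over $\{a,b,c\}$, the set $\{{\star}ab{\star},\ {\star}c{\star}\}$ covers the language of ${\star}a{\star}b{\star}$, although neither member does. Once this third pattern is added to the set, no counter-example is left. Can every union be repaired by finitely many such additions, and how many are needed?

The patterns that must be present are the most general regular patterns whose languages lie in $L(Q)$. We call them the *primes* of $Q$. They are pairwise incomparable, but this does not bound their number, since the patterns ${\star}ba^ib{\star}$ are pairwise incomparable too. In Section 3 we prove that every prime of $\{q_1,\dots,q_k\}$ has length at most $(7k+1)\prod_l(|q_l|+2)$. Every finite union therefore has a canonical finite description for which containment is syntactic.

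In Section 4 we determine the cost, for fixed $k$ and $\Sigma$. As soon as compactness fails, $k$ patterns of length at most $n$ can have $2^{\Omega(n^k)}$ primes, some of length $\Omega(n^k)$. The exponent is the same for two constants as for $2k-2$. The proof turns an arbitrary counter-example to compactness into a device that merges two containments into one, while doubling only one of the $k$ patterns.

The notion of a prime is borrowed from Boolean functions, where the prime implicants make up the canonical form of Blake[4]. Chandra and Markowsky[6] showed that a disjunction of $k$ terms has fewer than $2^k$ prime implicants, however long the terms are. By our result, regular patterns admit a bound depending only on $k$ just when they have compactness, for $k\ge2$. For strings, Terada and Sato[14] studied the maximal common instances of two regular patterns, which concern intersections. Kufleitner and Lauser[9] bounded the monomials that suffice to describe a language of dot-depth $1/2$, whereas a completion must contain all maximal patterns, including the redundant ones. We know of no earlier study of the finiteness or the size of completions.

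## 2 Regular Patterns and Completions

Throughout, $\Sigma$ is finite and contains two distinct constants $a$ and $b$. A *regular pattern* is a string over $\Sigma\cup\{\star\}$. Its language is given by $L(\varepsilon)=\{\varepsilon\}$, $L(c)=\{c\}$ for $c\in\Sigma$, $L(\star)=\Sigma^+$ and $L(pq)=L(p)L(q)$. By $q[i..j]$ we denote the factor of $q$ from position $i$ to position $j$.

We write $p\preceq q$ if $p$ results from $q$ by replacing each $\star$ with a nonempty regular pattern. Then $p$ is an *instance* of $q$, and $q$ is a *generalization* of $p$. This is a partial order, and $p\preceq q$ implies $|q|\le|p|$ and $L(p)\subseteq L(q)$. For sets, $P\sqsubseteq Q$ means that each member of $P$ is an instance of a member of $Q$.

Let $\mathcal{RP}^k$ be the class of nonempty sets of at most $k$ regular patterns. It has *compactness* if, for all regular $p$ and all $Q\in\mathcal{RP}^k$ with $L(p)\subseteq L(Q)$, some $q\in Q$ satisfies $L(p)\subseteq L(q)$. We quote two results.

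**Lemma 1** (Mukouchi[10]; see also [11, Corollary 12])**.** *Suppose $\sharp\Sigma\ge3$. For regular patterns, $L(p)\subseteq L(q)$ implies $p\preceq q$.*

**Theorem 2** (Sato et al.[11])**.** *For $k\ge2$, compactness of $\mathcal{RP}^k$ is equivalent to $\sharp\Sigma\ge\max\{2k-1,\,k+2\}$.*

Our proofs use only the necessity of this condition, which rests on explicit counter-examples. For two constants one has $L({\star}{\star})=L(a{\star})\cup L(b{\star})$, and for three there is the example of Section 1. For $2h\ge4$ constants, [11, Lemma 19] covers a pattern $p$ by $h+1$ patterns according to the value of one variable $x$. A further constant $c$ is handled by the further pattern $p\{x:=c\}$. On the sufficiency side, one step of the proof in [11], its Lemma 14(ii), was later corrected by Taketa et al.[13].

**Definition 3.** Let $Q$ be a nonempty finite set of regular patterns. A set $C$ of regular patterns is a *completion* of $Q$ if, for every regular pattern $p$,
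$$L(p)\subseteq L(Q)\iff\{p\}\sqsubseteq C.$$
A *prime* of $Q$ is a $\preceq$-maximal regular pattern $p$ with $L(p)\subseteq L(Q)$. The set of primes is denoted by $\widehat Q$.

**Lemma 4.** *The set $\widehat Q$ is the least completion of $Q$, and $L(\widehat Q)=L(Q)$. If $k\ge2$ and $\mathcal{RP}^k$ has compactness, then $\widehat Q\subseteq Q$ for every $Q\in\mathcal{RP}^k$.*

*Proof.* A regular pattern has finitely many generalizations. So every $p$ with $L(p)\subseteq L(Q)$ is an instance of a prime. Hence $\widehat Q$ is a completion and $L(\widehat Q)=L(Q)$. The members of any completion $C$ have their languages in $L(Q)$. A prime is an instance of one of them, and so equals it.

Compactness with $k\ge2$ forces $\sharp\Sigma\ge3$. By Lemma 1, $Q$ is then a completion of itself. □

*Example 1.* Let $\Sigma=\{a,b,c\}$ and $Q=\{{\star}ab{\star},{\star}c{\star}\}$. Then $\widehat Q=Q\cup\{{\star}a{\star}b{\star}\}$. Indeed, let $L(p)\subseteq L(Q)$, and consider $p$ without its first and last symbols. If this part contains $c$, or an $a$ to the left of a $b$, then $p$ is an instance of one of the three patterns. Otherwise the variables can be replaced by single letters so that this part lies in $b^*a^*$, which gives a string outside $L(Q)$. □

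## 3 $\widehat Q$ as a Finite Completion

We shall charge the symbols of a prime to the states of an automaton for $L(Q)$. For a single pattern we use the familiar matching automaton in the style of Knuth, Morris and Pratt[8].

Fix a regular pattern $q$ of length $n$. For $w\in\Sigma^*$, put
$$J(w)=\{j\mid 0\le j\le n,\ w\in L(q[1..j])\}.$$
The *state* $s(w)$ is $\max J(w)$, or $\bot$ if $J(w)$ is empty. The *level* $g(j)$ of a state $j$ is the position of the last $\star$ in $q[1..j]$, or $0$ if there is none. Its *depth* is $d(j)=j-g(j)$. We set $g(\bot)=d(\bot)=0$, and write $g(w)$ and $d(w)$ for the level and depth of $s(w)$.

If $q[g]=\star$, then $L(q[1..g])$ is closed under appending letters and contains $L(q[1..j])$ for all $j\ge g$. Hence $w\in L(q[1..g])$ exactly when $g\le g(w)$. In particular, extending a string never lowers its level.

The states form a deterministic automaton for $L(q)$ with accepting state $n$, because $s(w)$ and a letter $c$ determine $s(wc)$. To see this, note that $s(w)=\bot$ implies $s(wc)=\bot$, and that any other state of level $0$ determines $w$. If $s(w)=j$ has level $g>0$, then the elements of $J(w)$ from $g$ on are the numbers $g+i$ such that $q[g+1..g+i]$ is a suffix of $q[g+1..j]$. These determine the elements of $J(wc)$ from $g$ on.

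**Lemma 5.** *Let $w,w',f,v\in\Sigma^*$, where $f$ is a proper suffix of $w'$, $d(w')\le|f|$ and $g(w')\le g(w)$. Then $w'v\in L(q)$ implies $wfv\in L(q)$.*

*Proof.* Put $g=g(w')$. Since $w'v\in L(q)$, we have $s(w')\neq\bot$. If $g=0$, then $|w'|=d(w')\le|f|$, which is impossible. So $q[g]=\star$ and $w\in L(q[1..g])$.

Write $w'v=uv'$ with $u\in L(q[1..g])$ and $v'\in L(q[g+1..n])$. Assume $|v'|>|fv|$. Then $w'=ue$ with $|e|>|f|$. As a nonempty prefix of $v'$, the string $e$ lies in $L(q[g+1..j])$ for some $j>g$. Thus $j\in J(w')$, so $q[g+1..j]$ contains no variable, and $|e|=j-g\le d(w')$. This is a contradiction. Hence $v'$ is a suffix of $fv$, and $wfv\in L(q[1..g])\,v'\subseteq L(q)$. □

For a state $j$, let $\rho(j)$ be the largest number of prefixes of one string that all have state $j$ and whose lengths differ by at most $d(j)$. This number can be large, but it is bounded on average. We use the theorem of Fine and Wilf[7] that a string with periods $\pi$ and $\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$.

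**Lemma 6.** *The sum of $\rho(j)$ over all $n+2$ states is at most $7(n+2)$.*

*Proof.* States of level $0$ have $\rho\le1$. Fix $g$ with $q[g]=\star$, and let $z$ be the maximal constant factor following position $g$. Write $z_d$ for its prefix of length $d$, and $\pi(d)$ for the least period of $z_d$. The function $\pi$ is nondecreasing. It suffices to show that the sum of $\rho(j)-1$, over the states $j$ of level $g$ with $\rho(j)\ge4$, is at most $4|z|$.

Let $j=g+d$ be such a state, and put $\pi=\pi(d)$. If $w$ and $we$ both have state $j$ and $0<|e|\le d$, then both end in $z_d$, so $|e|$ is a period of $z_d$. Hence
$$\rho(j)-1\le d/\pi.$$
Since $\rho(j)\ge4$, we can choose such $w$ and $e$ with $\pi\le|e|\le d/3$. The prefix $z_d$ and the suffix $z_d$ of $z_de$ then overlap in at least $\pi$ letters, so $z_de$ has period $\pi$. If $z_{d+\pi}$ existed and had period $\pi$, it would end in $z_d$, and would therefore be a suffix of $z_de$. This would give $j+\pi\in J(we)$, contrary to $s(we)=j$.

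So the longest prefix of $z$ with period $\pi$ has a length $\ell$ with $d\le\ell<d+\pi$. Moreover $\pi(\ell)=\pi\le\ell/3$. A given $\ell$ arises from at most $\pi(\ell)$ values of $d$, which together contribute at most $\ell$ to our sum.

Suppose $\ell<|z|$, and put $\pi'=\pi(\ell+1)$. If $\pi+\pi'\le\ell$, then $\pi$ divides $\pi'$ by the theorem of Fine and Wilf. This gives $z[\ell+1]=z[\ell+1-\pi']=z[\ell+1-\pi]$, contrary to the choice of $\ell$. Hence
$$\pi(\ell+1)-\pi(\ell)>\ell-2\pi\ge\ell/3.$$
These increments add up to at most $|z|$. So the values $\ell<|z|$ that arise add up to at most $3|z|$, and the value $\ell=|z|$ adds at most $|z|$. □

**Theorem 7.** *Let $Q=\{q_1,\dots,q_k\}$ be a set of regular patterns, and put $N=\prod_{l=1}^k(|q_l|+2)$. Every prime of $Q$ has at most $N$ variables and at most $7kN$ occurrences of constants.*

*Proof.* A subscript $l$ refers to the pattern $q_l$. Put $s(w)=(s_1(w),\dots,s_k(w))$. These tuples are states of a deterministic automaton for $L(Q)$ with $N$ states.

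Let $p=y_0{\star}y_1\cdots{\star}y_m$ be a prime, where $y_i\in\Sigma^*$. For $1\le i\le m$, put
$$R_i=\{s(w)\mid w\in L(y_0{\star}\cdots y_{i-1}{\star})\}.$$
Let $R_0$ be the set of all states and $R_{m+1}=\emptyset$. Each $R_i$ is closed under transitions, and $R_i\supseteq R_{i+1}$.

If $R_i=R_{i+1}$ for some $1\le i<m$, then replacing ${\star}y_i{\star}$ by $\star$ gives a proper generalization whose language still lies in $L(Q)$. So $R_1\supsetneq\cdots\supsetneq R_m\ne\emptyset$, and $m\le N$.

Now fix $i$, and write $p=p'y_ip''$ with $y_i=c_1\cdots c_h$. For $0\le t<h$, call a string *live at time $t$* if it lies in $L(p')c_1\cdots c_t$ and its state is not in $R_{i+1}$. Its state then lies in $R_i\setminus R_{i+1}$.

As $p$ is prime, replacing $c_{t+1}$ by $\star$ destroys the containment. So there are $w_t\in L(p')c_1\cdots c_t$, $e_t\in\Sigma^+$ and $v_t\in L(p'')$ such that
$$w_t\,e_t\,c_{t+2}\cdots c_h\,v_t\notin L(Q).\tag{1}$$
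The string $w_t$ is live at time $t$. This is clear if $i=m$. Otherwise, assume $s(w_t)\in R_{i+1}$. The prefix of (1) that ends with the value of the first variable of $p''$ then also has its state in $R_{i+1}$. Replacing this prefix by a string of $L(p'y_i{\star})$ with the same state gives a string of $L(p)\setminus L(Q)$, which is impossible.

Given $t$, let $t'$ be the last time at which some live string $w'$ satisfies $g_l(w')\le g_l(w_t)$ for all $l$. Then $t\le t'<h$. Fix such a string $w'$.

*Claim:* $d_l(w')\ge t'-t$ for some $l$.

*Proof of the claim.* Otherwise $t'>t$, and the proper suffix $f=c_{t+2}\cdots c_{t'}$ of $w'$ satisfies $d_l(w')\le|f|$ for all $l$. Put $v=c_{t'+1}\cdots c_hv_t$. The string $w'v$ lies in $L(p)$, and hence in some $L(q_l)$. Lemma 5 gives $w_te_tfv\in L(q_l)$, contrary to (1). ■

For each $\tau\in[t,t']$, we charge the constant $c_{\tau+1}$ to the state of the string obtained from $w'$ by deleting its last $t'-\tau$ letters. This string is live at time $\tau$, since $R_{i+1}$ is closed under transitions, and its levels are at most those of $w_t$. By the choice of $t'$, no string that is live at a time after $t'$ has the same state.

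Take $l$ as in the claim. The deleted letters lie within the last $d_l(w')$ letters of $w'$. So the state charged at time $\tau$ has level $g_l(w')$ and depth at least $\tau-t$ in component $l$. The times in $[t,t']$ at which a given state $(j_1,\dots,j_k)$ is charged therefore lie in $[t,t+d_l(j_l)]$, and there are at most $\rho_l(j_l)$ of them.

We carry this out for $t=0$, continue with $t'+1$ in place of $t$, and so on until $y_i$ is exhausted. Different intervals charge disjoint sets of states. So do different $y_i$, because the sets $R_i\setminus R_{i+1}$ are disjoint. By Lemma 6, the number of constants in $p$ is at most
$$\sum_{(j_1,\dots,j_k)}\ \sum_{l=1}^k\rho_l(j_l)\le7kN.\qquad\square$$

Containment of regular languages is decidable, so Lemma 4 and Theorem 7 give a canonical form with no condition relating the alphabet to the number of patterns.

**Corollary 8.** *Let $P$ and $Q$ be nonempty finite sets of regular patterns. Then $\widehat Q$ is finite and computable from $Q$. Moreover, $L(P)\subseteq L(Q)$ if and only if $P\sqsubseteq\widehat Q$, and $L(P)=L(Q)$ if and only if $\widehat P=\widehat Q$.*

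Finiteness is lost if the patterns $p$ in Definition 3 may repeat variables, even when $Q$ is regular.

*Example 2.* Let $\Sigma=\{a,b\}$, $Q=\{{\star}aa{\star},{\star}bb{\star}\}$ and
$$p_n={\star}\,ax_1\,{\star}\,y_1x_1\,{\star}\,y_1x_2\,{\star}\,y_2x_2\,{\star}\cdots{\star}\,y_nx_n\,{\star}\,y_nx_{n+1}\,{\star}\,bx_{n+1}\,{\star}.$$
In a string of $L(p_n)\setminus L(Q)$, the value of $x_1$ would begin with $b$, that of $y_1$ would end with $a$, and so on, until that of $x_{n+1}$ begins with $b$. This produces $bb$. Hence $L(p_n)\subseteq L(Q)$.

Let $p_n$ be an instance of a pattern $f$, not necessarily regular, with $|f|\le n$. Some factor $y_ix_i$ lies within the image of one variable of $f$. That variable occurs only once in $f$, since $y_ix_i$ occurs only once in $p_n$. So replacing $y_ix_i$ by $\star$ leaves an instance of $f$. Give the value $b$ to $x_1,\dots,x_i$ and $y_i,\dots,y_n$, and the value $a$ to the other named variables. The symbols $\star$ can now be filled so that $a$ and $b$ alternate. Thus $L(f)\not\subseteq L(Q)$, and no finite set of patterns serves as a completion for all the $p_n$. □

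## 4 $\sharp\widehat Q$ and Compactness

We now show that Theorem 7 has the right order of magnitude whenever compactness fails.

Suppose that $\mathcal{RP}^k$ does not have compactness. Then some $L(r)$ is covered by $L(r_1),\dots,L(r_{k'})$, where $2\le k'\le k$ and no member of the cover can be omitted. Hence there are strings $u_1,u_2\in L(r)$ such that
$$u_\nu\in L(r_l)\ \text{ only for }\ l=\nu\qquad(\nu=1,2).$$
By adding constant patterns other than $u_1$ and $u_2$, we may assume $k'=k$. We call these data a *seed*. Its *size* is the greatest length among $r_1,\dots,r_k,u_1,u_2$. The *height* of a pattern or a string is the length of its longest run of $a$'s.

The next lemma merges two containments into one. Its use of separators to force an alignment is in the spirit of the gadgets for string similarity of Bringmann and Künnemann[5].

**Lemma 9.** *Suppose there is a seed of size at most $h$. Let $Q=\{q_1,\dots,q_k\}$ consist of regular patterns of height at most $h$, and let $1\le j\le k$. Put $\Delta=7k(h+2k+3)$. Then there are regular patterns $X,Y,Z$ and a set $Q'=\{q'_1,\dots,q'_k\}$ of regular patterns of height at most $h+2k$ with the following properties.*

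*(i) $|q'_j|\le2|q_j|+\Delta$, and $|q'_l|\le|q_l|+\Delta$ for $l\neq j$.*

*(ii) If $L(p_1)\subseteq L(Q)$ and $L(p_2)\subseteq L(Q)$, then $L(Xp_1Yp_2Z)\subseteq L(Q')$.*

*(iii) For any strings $w_1,w_2$ of height at most $h$, there is $w\in L(Xw_1Yw_2Z)$ of height at most $h+2k$ such that $w\in L(Q')$ only if $w_1,w_2\in L(Q)$.*

*Proof.* We may assume $j=k$. The index $i$ ranges over $1,\dots,k-1$, and $l$ over $1,\dots,k$. The $2k$ strings $ba^{h+1}b,\dots,ba^{h+2k}b$ serve as *markers*, and we name them $\alpha$, $\mu$, $\alpha_i$ and $\gamma_i$. For each $i$, choose a permutation $\varphi_i$ of $\{1,\dots,k\}$ with $\varphi_i(k)=1$ and $\varphi_i(i)=2$. Put
$$\langle p\rangle=\alpha\,p\,\alpha,\qquad C_{i,l}=\alpha_i\,r_{\varphi_i(l)}\,\alpha_i.$$

We work with lists whose items are patterns, and join lists by commas. For $\Lambda=(I_1,\dots,I_m)$, put $[\Lambda]={\star}I_1{\star}\cdots{\star}I_m{\star}$. Let $\Lambda^R$ be the list of the same items in the opposite order. Define
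$$D_{i,l}=\begin{cases}(C_{i,l})&(l\ne i),\\ (C_{i,i},\gamma_i)&(l=i),\end{cases}\qquad A_l=(D_{1,l},\dots,D_{k-1,l}),$$
and
$$q'_l=[A_l,\langle q_l\rangle,A_l^R]\quad(l<k),\qquad q'_k=[A_k,\langle q_k\rangle,\mu,\langle q_k\rangle,A_k^R].$$
Each $q'_l$ contains at most $6k+1$ markers and seed patterns, each of length at most $h+2k+2$, and at most as many separating variables. This gives (i), and the bound on the height is clear.

Let $U_i$ be the concatenation, over all $l\ne i$, of the lists $(D_{i+1,l},\dots,D_{k-1,l},\langle q_l\rangle)$. Let $F_i$ list the patterns $C_{i,l}$ with $l\neq i$. Put
$$H_i=(\alpha_ir\alpha_i,\ U_i,\ \gamma_i,\ F_i),\qquad H=(H_1,\dots,H_{k-1}),$$
$$K=(A_1^R,\dots,A_{k-1}^R,\ \mu,\ A_1,\dots,A_{k-1}).$$
We define $X,Y,Z$ by
$$Xp_1Yp_2Z=[H,\ \langle p_1\rangle,\ K,\ \langle p_2\rangle,\ H^R].\tag{2}$$

*Proof of (ii).* Fix a string generated by (2), together with the value of each item. Say that a part of the list in (2) *realizes* $\Lambda$ if some subsequence of its items has values that lie, in order, in the languages of the items of $\Lambda$. If the whole list realizes $\Lambda$, the string lies in $L([\Lambda])$.

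We first show that $(H,\langle p_1\rangle)$ realizes $(A_l,\langle q_l\rangle)$ for some $l$. The value of the first item of $H_i$ lies in $L(C_{i,l_i})$ for some $l_i$. If $l_i=i$, then $H_i$ realizes every $D_{i,l}$: its first item and $\gamma_i$ serve for $l=i$, and $F_i$ serves for $l\ne i$. If $l_i=i$ for all $i$, then $H$ realizes every $A_l$, and we choose $l$ so that the value of $p_1$ lies in $L(q_l)$.

Otherwise take the least $i$ with $l_i\neq i$, and put $l=l_i$. Then $H_1,\dots,H_{i-1}$ realize $D_{1,l},\dots,D_{i-1,l}$, the first item of $H_i$ realizes $D_{i,l}$, and $U_i$ realizes the rest.

Symmetrically, $(\langle p_2\rangle,H^R)$ realizes $(\langle q_{l'}\rangle,A_{l'}^R)$ for some $l'$. If $l<k$, then $K$ supplies $A_l^R$, and the string lies in $L(q'_l)$. If $l'<k$, then $K$ supplies $A_{l'}$, and it lies in $L(q'_{l'})$. If $l=l'=k$, then $K$ supplies $\mu$, and it lies in $L(q'_k)$.

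*Proof of (iii).* Take $p_1=w_1$ and $p_2=w_2$ in (2). In the items $\alpha_ir\alpha_i$ of $H$, give $r$ one common value $u_\nu$. In those of $H^R$, give it the value $u_{3-\nu}$. Replace every other $\star$ by $b$, and call the result $w$. Every run of more than $h$ letters $a$ in $w$ belongs to a displayed marker. So $w$ has height at most $h+2k$, and markers occur only where they are displayed.

*Claim:* Consider a match of $w$ with $q'_l$. If $\nu=2$, the initial list $A_l$ ends to the right of every $\alpha$ in $H$. If $\nu=1$ and $l<k$, it ends to the right of $\langle w_1\rangle$.

*Proof of the claim.* In both cases we show by induction on $i$ that $D_{i,l}$ ends to the right of $U_i$. For $i>1$, the image of $C_{i,l}$ starts to the right of $U_{i-1}$ by the induction hypothesis. So for every $i$, the first two markers $\alpha_i$ available to it are those of the first item of $H_i$. As $U_i$ contains no $\alpha_i$, there are two possibilities:

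(a) the image of $C_{i,l}$ ends to the right of the item $\gamma_i$ of $H_i$;

(b) it is the first item $\alpha_iu_\nu\alpha_i$ of $H_i$.

In case (a) we are done. Case (b) requires $\varphi_i(l)=\nu$, which under our assumptions means $\nu=2$ and $l=i$. Then $D_{i,l}$ continues with $\gamma_i$, which does not occur in $U_i$. This completes the induction.

The markers $\alpha$ of $H$ all lie in the lists $U_i$, so the assertion for $\nu=2$ follows. For $\nu=1$, case (a) holds with $i=l$. The list $D_{l,l}$ then needs a further $\gamma_l$, and none is left in $(H,\langle w_1\rangle)$. ■

The claim depends only on the order of the items. So its mirror image holds for the final list $A_l^R$ and $(\langle w_2\rangle,H^R)$, with $3-\nu$ in place of $\nu$.

Suppose $w_2\notin L(Q)$. Choose $\nu=1$, and assume that $w$ matches $q'_l$. By the mirrored claim, no item $\langle q_l\rangle$ uses a marker $\alpha$ of $H^R$. The last item $\langle q_l\rangle$ of $q'_l$ starts to the right of $\langle w_1\rangle$. For $l<k$ this follows from the claim, and for $l=k$ from the fact that $\mu$ occurs only once in $w$. Since $K$ contains no $\alpha$, this item is mapped exactly onto $\langle w_2\rangle$. Thus $w_2\in L(q_l)$, a contradiction.

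If $w_1\notin L(Q)$, we choose $\nu=2$ and argue symmetrically. If both strings lie in $L(Q)$, either choice will do. □

Letting $j$ run through $1,\dots,k$ merges $2^k$ containments, while each pattern is doubled only once. This is the source of the exponent $k$.

**Lemma 10.** *Suppose there is a seed of size at most $h_0=4m+1$, where $m\ge1$. Put $B=100k^2(h_0+k^2)$, and assume*
$$2^m\ge6(7k+1)B^k.\tag{3}$$
*Then for every $t\ge1$, some $Q\in\mathcal{RP}^k$ with patterns of length at most $2^tB$ has at least $2^{2^{kt}}$ primes.*

*Proof.* Put $\beta=ba^{h_0+1}b$. Let $Q_0$ consist of
$$r_1\beta({\star}a)^m{\star},\qquad r_2\beta({\star}b)^m{\star},\qquad r_l\beta{\star}\quad(3\le l\le k).$$
Let $V$ be the set of strings consisting of $m$ letters $a$ and $m$ letters $b$, so that $\sharp V\ge2^m$. For $v=c_1\cdots c_{2m}\in V$, put
$$p_v=r\beta{\star}c_1{\star}c_2\cdots{\star}c_{2m}{\star},$$
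and call the displayed constants $c_i$ *distinguished*. Clearly $L(p_v)\subseteq L(Q_0)$.

Suppose a distinguished $a$ is replaced by $\star$. Give $r$ the value $u_1$, and every other variable the value $b$. In the resulting string, $\beta$ occurs once, is preceded by $u_1$, and is followed by only $m-1$ letters $a$. So the string lies outside $L(Q_0)$. A distinguished $b$ is treated likewise, using $u_2$ and the value $a$. These strings have height $h_0+1$, and every $L(p_v)$ also contains a string of this height.

Apply Lemma 9 successively $kt$ times, starting from $Q_0$ and letting $j$ cycle through $1,\dots,k$. In the $i$-th application take $h=h_0+1+2k(i-1)$. Let $Q$ be the final set, and let $n_c$ be the greatest pattern length after $c$ cycles. Then $n_0\le3h_0+3$ and
$$n_c\le2\bigl(n_{c-1}+7k^2(h_0+4+2k^2c)\bigr).$$
Since $\sum_{c\ge1}2^{1-c}=2$ and $\sum_{c\ge1}c\,2^{1-c}=4$, we obtain
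$$n_t+2\le2^t\bigl(3h_0+5+7k^2(2h_0+8+8k^2)\bigr)\le2^tB.$$
Put $M=2^{kt}$. By Theorem 7, the primes of $Q$ have length at most $\lambda=(7k+1)B^kM$.

For $\mathbf v=(v_1,\dots,v_M)\in V^M$, merge $p_{v_1},\dots,p_{v_M}$ in pairs along a complete binary tree, using the patterns $X,Y,Z$ of the successive applications. This gives a pattern $p_{\mathbf v}$ that contains $p_{v_1},\dots,p_{v_M}$ as disjoint factors in this order. By (ii), $L(p_{\mathbf v})\subseteq L(Q)$. By (iii), applied from the leaves to the root, the containment fails if any one distinguished constant is replaced by $\star$.

Choose a prime $p$ with $p_{\mathbf v}\preceq p$. No distinguished constant lies in the image of a variable of $p$, for otherwise replacing it by $\star$ would leave an instance of $p$. Hence $v_1,\dots,v_M$ occur as disjoint factors, in this order, in the string obtained from $p$ by deleting its variables. So $\mathbf v$ is determined by $p$ and a set of $M$ starting positions. One prime is thus chosen for at most $\binom{\lambda}{M}\le(3\lambda/M)^M$ tuples. By (3),
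$$\sharp\widehat Q\ge\left(\frac{2^m}{3(7k+1)B^k}\right)^{M}\ge2^M.\qquad\square$$

Among all $Q\in\mathcal{RP}^k$ whose patterns have length at most $n$, let $\mathrm{num}_k(n)$ be the largest number of primes, and $\mathrm{len}_k(n)$ the greatest length of a prime. Our main result is the following dichotomy.

**Theorem 11.** *Fix $\Sigma$ and $k\ge2$.*

*(i) If $\mathcal{RP}^k$ has compactness, then $\mathrm{num}_k(n)\le k$ and $\mathrm{len}_k(n)\le n$.*

*(ii) Otherwise $\mathrm{num}_k(n)=2^{\Theta(n^k)}$ and $\mathrm{len}_k(n)=\Theta(n^k)$, with constants depending on $k$ and $\Sigma$.*

*Proof.* Part (i) follows from Lemma 4. For (ii), Theorem 7 gives $\mathrm{len}_k(n)\le(7k+1)(n+2)^k$.

Fix a seed. Since $B$ is linear in $m$, some $m$ satisfies the assumptions of Lemma 10. For $n\ge2B$, choose $t$ with $2^tB\le n<2^{t+1}B$. Then $\log_2\mathrm{num}_k(n)\ge(n/(2B))^k$.

The other two bounds follow from $\mathrm{num}_k(n)\le(\sharp\Sigma+2)^{\mathrm{len}_k(n)}$. □

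For $k=1$ and $\sharp\Sigma\ge3$, a pattern is its own only prime by Lemma 1. Over two constants, the growth in Theorem 11(ii) occurs for a single pattern as well.

*Example 3.* Let $\Sigma=\{a,b\}$ and $q=({\star}ab)^m{\star}$. Consider the $2^m$ patterns $p={\star}I_1{\star}\cdots{\star}I_m{\star}$ with $I_i\in\{ab,\ a{\star}b\}$. Every string of $L(I_i)$ contains $ab$, so $L(p)\subseteq L(q)$.

Replace one constant of $p$ by $\star$, and fill each run of variables with copies of an adjacent constant. The result has only $m-1$ occurrences of $ab$, so it is not in $L(q)$. As $p$ has no adjacent variables, every proper generalization of $p$ generalizes a pattern obtained by such a replacement. Hence all $2^m$ patterns are primes of $\{q\}$. □

Together with the counter-examples behind Theorem 2, this covers every alphabet below the threshold.

**Corollary 12.** *Fix $k\ge1$ and $\Sigma$ with $2\le\sharp\Sigma<\max\{2k-1,\,k+2\}$. Then $\mathrm{num}_k(n)=2^{\Theta(n^k)}$ and $\mathrm{len}_k(n)=\Theta(n^k)$.*

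Finally, when the number of patterns may grow, completions become doubly exponential over every fixed alphabet.

**Corollary 13.** *Fix $\Sigma$ with $\sharp\Sigma\ge2$. A set of regular patterns of total length $n$ has a completion with $2^{2^{O(n)}}$ members. For all large $k$, there is a set in $\mathcal{RP}^k$ of total length $O(k^5)$ all of whose completions have at least $2^{2^k}$ members.*

*Proof.* For the first assertion, apply Theorem 7 with $k\le n+1$ and $N\le2\cdot3^n$. For the second, let $k\ge\sharp\Sigma$. Take the seed given by $r={\star}{\star}$, the patterns $c{\star}$ for $c\in\Sigma$ padded with copies of the pattern $a$, and the strings $u_1=aa$ and $u_2=bb$. With $m=k^2$ we have $B=O(k^4)$, and (3) holds for large $k$. Now apply Lemma 10 with $t=1$, and then Lemma 4. □

## References

1. Angluin, D.: *Finding patterns common to a set of strings*, Journal of Computer and System Sciences **21** (1980) 46–62.
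2. Arimura, H., Shinohara, T. and Otsuki, S.: *Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data*, in Proceedings of the 11th Symposium on Theoretical Aspects of Computer Science, Lecture Notes in Computer Science **775** (1994).
3. Arimura, H. and Shinohara, T.: *Compactness for unions of regular pattern languages*, RIMS Kôkyûroku **950** (1996) 246–249 (in Japanese).
4. Blake, A.: "Canonical expressions in Boolean algebra," Ph.D. thesis, University of Chicago, 1937.
5. Bringmann, K. and Künnemann, M.: *Quadratic conditional lower bounds for string problems and dynamic time warping*, in Proceedings of the 56th Symposium on Foundations of Computer Science (2015) 79–97.
6. Chandra, A.K. and Markowsky, G.: *On the number of prime implicants*, Discrete Mathematics **24** (1978) 7–11.
7. Fine, N.J. and Wilf, H.S.: *Uniqueness theorems for periodic functions*, Proceedings of the American Mathematical Society **16** (1965) 109–114.
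8. Knuth, D.E., Morris, J.H. and Pratt, V.R.: *Fast pattern matching in strings*, SIAM Journal on Computing **6** (1977) 323–350.
9. Kufleitner, M. and Lauser, A.: *Around dot-depth one*, arXiv:1103.1353 (2011).
10. Mukouchi, Y.: *Characterization of pattern languages*, in Proceedings of the 2nd Workshop on Algorithmic Learning Theory (1991) 93–104.
11. Sato, M., Mukouchi, Y. and Zheng, D.: *Characteristic sets for unions of regular pattern languages and compactness*, in Proceedings of the 9th International Conference on Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence **1501** (1998).
12. Shinohara, T.: *Polynomial time inference of pattern languages and its applications*, in Proceedings of the 7th IBM Symposium on Mathematical Foundations of Computer Science (1982) 191–209.
13. Taketa, N., Uchida, T., Shoudai, T., Matsumoto, S., Suzuki, Y. and Miyahara, T.: *Compactness of finite unions of regular patterns and regular patterns without adjacent variables* (cited from memory; not used in any proof here).
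14. Terada, M. and Sato, M.: *Containment problem for intersections of regular pattern language*, RIMS Kôkyûroku **1325** (2003) (in Japanese).
15. Uemura, J. and Sato, M.: *Compactness and learning of classes of unions of erasing regular pattern languages*, in Proceedings of the 13th International Conference on Algorithmic Learning Theory (2002).
16. Wright, K.: *Identification of unions of languages drawn from an identifiable class*, in Proceedings of the 2nd Annual Workshop on Computational Learning Theory (1989) 328–333.
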